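\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}\ }
\newcommand{\QED}{\hspace*{\fill}QED\par\medskip}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Limit Theorem for\\[4pt]
Temporally Local Maximum Likelihood}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
\begin{minipage}{13cm}
\small
We give an elementary proof of the consistency and asymptotic normality of the
Temporally Local Maximum Likelihood (TLML) estimator of Gourieroux and Jasiak.
Two telescoping sums show that the characteristic function of a weighted mixing
sum almost factorizes over adjacent blocks of fixed length. Normality then
follows from a second-order expansion, as for independent data. The normality
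argument uses no gaps between blocks, no truncation, no martingale and no
earlier central limit theorem. We also correct the original statement: the
largest weight has to be negligible, and a nondegeneracy condition on the
variance cannot be omitted. The condition on the weights is necessary and
sufficient. For hyperbolic weights with exponent $c$ it reads $c\le 1/2$,
although consistency holds up to $c=1$.
\end{minipage}
\end{center}

\medskip
\noindent\textbf{Keywords:} Local Maximum Likelihood, Pseudo-True Value,
Weighted Sums, Mixing, Newman's Inequality.

\section{Introduction}

When the parameter of a time series model moves over time, it is often
estimated from a log-likelihood that discounts the old observations.
Gourieroux, Jasiak (2021), henceforth GJ, study this TLML estimator for a
parameter that follows an unspecified stationary process. Their main result
is that, under geometric mixing and for weights that are spread widely enough,
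the estimator converges to a pseudo-true value and is asymptotically normal
with a sandwich variance [GJ, Proposition 1, Corollary 1 and
Proposition 3].\footnote{All references to GJ, including the corrections,
concern the arXiv version of July 2021. We have not compared it with the journal
version of 2023.}

Our purpose is to prove this result completely, by the shortest means. Its
difficult part is the normality of the weighted score, which GJ assert without
proof. That step can be obtained from known limit theorems [see Peligrad, Utev
(1997), Theorem 2.2], but the work then lies in their proofs. For mixing
sequences, Bernstein's method tunes the lengths of large and small blocks,
discards the small ones, and checks a Lindeberg condition for sums of growing
length [see e.g. Ibragimov (1962)]. Martingale approximation needs a martingale
central limit theorem and the convergence of a quadratic variation [Gordin
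(1969), Hannan (1979), Peligrad, Utev (2006)]. The proof by Stein's method uses
truncation and fourth-order covariance bounds [Bolthausen (1982)], and the
method of moments uses mixed moments of every order [Fleermann, Kirsch (2022)].
Lindeberg's method avoids blocks, but has to decouple each term of a Taylor
expansion from the past [Rio (1997), Neumann (2013)].

There is a much shorter proof for associated variables, due to Newman (1980).
He bounds the error made by treating adjacent blocks as independent by a sum of
covariances, and can therefore keep the block length fixed. His scheme also
applies when a covariance bound of this form is taken as the definition of weak
dependence [see e.g. Arab, Oliveira (2017)]. We observe that ordinary mixing
already implies such a bound. It suffices to telescope one exponential towards
the past and the other towards the future. Telescoping one factor is a standard
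step in Rio's work. We know of no earlier use of the two-sided version to carry
Newman's proof over to mixing sequences, and this is the simplification that we
claim. The passage from the score to the estimator is classical [Jennrich
(1969), White (1982)] and is written out in full.

The normality statement of GJ cannot be proved exactly as printed, because it
is false under their consistency condition alone. We add the two usual
requirements for weighted sums, namely a negligible largest weight and a
nondegenerate variance, and show by examples that neither can be dropped. Our
result covers every sequence of weights for which the conclusion holds across
the regular nondegenerate models.

Section 2 sets the notation. Section 3 contains the whole proof, whose core is
Lemma 1 and Proposition 2. The counterexamples are in Section 4, and Section 5
sums up. Appendix 1 relates our mixing assumption to the usual coefficients, and
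Appendix 2 shows that the proof does not need a geometric rate.

\section{The Model and the TLML Estimator}

\subsection{The model}

We observe $y_0,\ldots,y_T$ from a process $(y_t,\theta_t)$, $t\in\mathbb Z$,
where $\theta_t\in\R^K$ is latent. Given the past observations and the whole
parameter path, $y_t$ has density $l(y_t|y_{t-1};\theta_t)$. We write
\[
\ell_t(\theta)=\log l(y_t|y_{t-1};\theta).
\]
Expectations refer to the true law of the process, and $\|\cdot\|_p$ is the norm
of $L^p$. For complex variables, $\Cov(U,V)=E(UV)-EU\,EV$.

\subsection{The estimator}

Take weights $w(h)\ge0$, $h=0,1,\ldots$, not all zero, and put
\[
W_T=\sum_{h=0}^{T-1}w(h),\qquad W_T^{(2)}=\sum_{h=0}^{T-1}w(h)^2 .
\]
The TLML estimator $\hat\theta_T$ is any measurable maximizer, over a set
$\Theta\subset\R^K$, of
\begin{equation}
L_T(\theta)=\frac1{W_T}\sum_{t=1}^T w(T-t)\,\ell_t(\theta).
\end{equation}

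\subsection{The weights}

Let $a_t=w(T-t)/\sqrt{W_T^{(2)}}$ for $1\le t\le T$, and $a_t=0$ otherwise. The
index $T$ is left implicit. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum_t a_ta_{t+n}\le\sum_t a_t^2=1\qquad\text{for all } n .
\end{equation}
We use one condition for consistency and another for normality:
\[
\text{(C)}\quad W_T^{(2)}/W_T^2\to0,
\qquad\qquad
\text{(N)}\quad \varepsilon_T:=\max_t a_t\to0 .
\]
GJ write (C) with $W_T^{(2)}(r)=\sum_{h,k<T}w(h)w(k)r^{|h-k|}$, $r<1$, in the
numerator. This is the same condition, since \eqref{cs} gives
$1\le W_T^{(2)}(r)/W_T^{(2)}\le(1+r)/(1-r)$. Condition (N) is familiar from
regression [see e.g. Eicker (1963)]. It implies (C), since
$1\le\varepsilon_T\sum_t a_t=\varepsilon_TW_T/\sqrt{W_T^{(2)}}$.

For bounded weights, (C) means $\sum w(h)=\infty$ and (N) means
$\sum w(h)^2=\infty$.

\head{Example 1} Equal weights satisfy both conditions.

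\head{Example 2} A fixed rolling window and geometric weights satisfy neither.

\head{Example 3} The hyperbolic weights $w(h)=(1+h)^{-c}$, $c>0$, satisfy (C) if
and only if $c\le1$, and (N) if and only if $c\le1/2$.

\section{Asymptotic Properties of the TLML Estimator}

The first two assumptions are those of GJ.

\head{Assumption A.1 (Stationarity)} The law of $(y_t,\theta_t)_{t\in\mathbb Z}$
is invariant under time shifts.

\head{Assumption A.2 (Geometric mixing)} There are $p\in[2,\infty)$, $C<\infty$
and $r\in(0,1)$ such that, for $s\le t$,
\begin{equation}\label{mix}
|\Cov(U,V)|\le C\,r^{t-s}\,\|U\|_p\|V\|_p
\end{equation}
whenever $U,V\in L^p$ are complex functions of $(y_j,\,j\le s)$ and of
$(y_j,\,j\ge t-1)$, respectively.

\medskip
GJ do not name a mixing coefficient, and A.2 accommodates all the usual ones. It
holds with $p=2$ under geometric $\rho$- or $\phi$-mixing, and with any $p>2$
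under geometric $\alpha$- or $\beta$-mixing [see Appendix 1]. For a real variable
$\xi_t=f(y_t,y_{t-1})$ in $L^p$ and finitely many real numbers $b_t$, it gives
\begin{equation}\label{var}
\Var\Big(\sum_t b_t\xi_t\Big)
\le C\|\xi_0\|_p^2\sum_{s,t}|b_sb_t|\,r^{|t-s|}
\le C\|\xi_0\|_p^2\,\frac{1+r}{1-r}\sum_t b_t^2 .
\end{equation}

GJ leave implicit the regularity conditions behind their use of Jennrich's
argument and of Taylor's formula. We state the standard ones as A.3 and A.4.

\subsection{Consistency}

\head{Assumption A.3} The set $\Theta$ is compact, $\ell_t$ is continuous on
$\Theta$, $E\sup_\Theta|\ell_t|<\infty$, and $L_\infty(\theta)=E\ell_t(\theta)$
has a unique maximizer $\theta^*$, the pseudo-true value.

\medskip
The following law of large numbers serves for both the criterion and its
Hessian. The reduction to indicators goes back to Mourier (1953).

\head{Proposition 1} Assume A.1, A.2 and (C). Let
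$F_t(\theta)=F(y_t,y_{t-1};\theta)$ be continuous in $\theta$ on a compact subset
of $\R^K$, with $E\sup_\theta|F_t(\theta)|<\infty$. Then
\begin{equation}\label{lln}
E\sup_\theta\Big|\frac1{W_T}\sum_{t=1}^Tw(T-t)F_t(\theta)-EF_0(\theta)\Big|\to0 .
\end{equation}

\head{Proof} By \eqref{var} and (C), the claim holds for
$F_t(\theta)=\mathbf 1\{(y_t,y_{t-1})\in A\}\,\varphi(\theta)$, with $\varphi$
continuous and nonrandom. It therefore holds for finite sums of such terms. Take
a sequence $\varphi_1=0,\varphi_2,\ldots$ of continuous functions that is dense
for the uniform norm, and let $F_t^n$ be the first of
$\varphi_1,\ldots,\varphi_n$ that is nearest to $F_t$. Then $F_t^n$ is such a
finite sum, and $\eta_n=E\sup_\theta|F_t-F_t^n|\to0$ by dominated convergence.
Replacing $F_t$ by $F_t^n$ changes the left side of \eqref{lln} by at most
$2\eta_n$, whatever $T$. \QED

\head{Corollary 1} Under A.1--A.3 and (C), $\hat\theta_T\to\theta^*$ in
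probability.

\head{Proof} Since $L_T(\hat\theta_T)\ge L_T(\theta^*)$, Proposition 1 gives
\[
0\le L_\infty(\theta^*)-L_\infty(\hat\theta_T)\le2\sup_\Theta|L_T-L_\infty|\to0
\quad\text{in probability.}
\]
By continuity, compactness and uniqueness, $L_\infty(\theta^*)-L_\infty(\theta)$
is bounded away from zero outside each neighbourhood of $\theta^*$. \QED

\subsection{Asymptotic Normality}

Assume A.1 and A.2, and let $\xi_t=f(y_t,y_{t-1})$ be real, centred and in
$L^p$. Put
\[
x_t=a_t\xi_t,\qquad S=\sum_{t=1}^Tx_t,\qquad S_B=\sum_{t\in B}x_t .
\]
We begin with the counterpart of Newman's inequality.

\head{Lemma 1} For every partition of $\{1,\ldots,T\}$ into intervals $B$,
\[
\Big|Ee^{iS}-\prod_BEe^{iS_B}\Big|\le R:=C\|\xi_0\|_p^2
\sum_{\substack{s<t\text{ in}\\ \text{different intervals}}}a_sa_t\,r^{t-s}.
\]

\head{Proof} Let $B=\{k+1,\ldots,d\}$ be one of the intervals. By telescoping,
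\begin{align*}
e^{i(x_1+\cdots+x_k)}&=1+\sum_{s=1}^kU_s,
& U_s&=e^{i(x_1+\cdots+x_{s-1})}\,(e^{ix_s}-1),\\
e^{iS_B}&=1+\sum_{t\in B}V_t,
& V_t&=(e^{ix_t}-1)\,e^{i(x_{t+1}+\cdots+x_d)}.
\end{align*}
Here $U_s$ depends only on $(y_j,\,j\le s)$ and $V_t$ only on
$(y_j,\,j\ge t-1)$. Moreover $|U_s|\le|x_s|$ and $|V_t|\le|x_t|$. Applying
\eqref{mix} to each pair $(U_s,V_t)$, we get
\[
\big|Ee^{i(x_1+\cdots+x_d)}-Ee^{i(x_1+\cdots+x_k)}\,Ee^{iS_B}\big|
\le C\|\xi_0\|_p^2\sum_{s\le k,\ t\in B}a_sa_t\,r^{t-s}.
\]
Split off the intervals one at a time, starting from the last. Since
$|Ee^{iS_B}|\le1$, the errors add up to at most $R$. \QED

For a centred variable $X\in L^2$, let $\Delta(X)=|Ee^{iX}-e^{-\Var(X)/2}|$.

\head{Proposition 2} Under A.1, A.2 and (N), $\Delta(S)\to0$ as $T\to\infty$.

\head{Proof} Fix an integer $m$. For each residue $j$ modulo $m$, form a
partition by cutting between $t$ and $t+1$ whenever $t\equiv j$. Two dates at
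distance $n$ are separated in at most $n$ of these $m$ partitions. By
\eqref{cs}, the average of $R$ over $j$ is thus at most $\kappa/m$, where
$\kappa=C\|\xi_0\|_p^2\sum_{n\ge1}nr^n$. For each $T$, keep a partition with
$R\le\kappa/m$.

By \eqref{mix}, $|\Var S-\sum_B\Var S_B|\le2R$, so $e^{-\Var(S)/2}$ is within
$R$ of $\prod_Be^{-\Var(S_B)/2}$. Combine this with Lemma 1 and with the bound
$|\prod z_B-\prod z'_B|\le\sum|z_B-z'_B|$, valid in the unit disc:
\begin{equation}\label{sub}
\Delta(S)\le\sum_B\Delta(S_B)+\frac{2\kappa}m .
\end{equation}

Let $\xi=(\xi_1,\ldots,\xi_m)'$. By stationarity, $S_B$ has the law of
$b_B'\xi$, where $b_B\in\R^m$ lists the $a_t$, $t\in B$, followed by zeros. The
vector $\xi$ does not depend on $T$, and is centred and square integrable. Hence
$Ee^{ib'\xi}$ and $e^{-\Var(b'\xi)/2}$ both equal
$1-\frac12\Var(b'\xi)+o(|b|^2)$ as $b\to0$, so that $\Delta(b'\xi)=o(|b|^2)$. Now
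\[
\max_B|b_B|^2\le m\varepsilon_T^2\to0,\qquad \sum_B|b_B|^2=1 .
\]
The sum in \eqref{sub} therefore tends to zero. Thus
$\limsup_T\Delta(S)\le2\kappa/m$, and $m$ is arbitrary. \QED

We return to the estimator.

\head{Assumption A.4} On a closed ball $\mathcal B\subset\Theta$ with centre
$\theta^*$ and positive radius, $\ell_t$ is twice continuously differentiable and
$E\sup_{\mathcal B}|\nabla^2\ell_t|<\infty$. The matrix
$J=-E\nabla^2\ell_t(\theta^*)$ is nonsingular, and the score
$g_t=\nabla\ell_t(\theta^*)$ is in $L^p$, with $p$ as in A.2.

\medskip
The variance of the weighted score is
\[
I_T=\sum_{h=0}^{T-1}\sum_{k=0}^{T-1}w(h)w(k)I(h-k),\qquad I(n)=\Cov(g_n,g_0).
\]
Put $\Sigma_T=I_T/W_T^{(2)}$. The nondegeneracy condition is
\[
\text{(D)}\quad\liminf_{T\to\infty}\lambda_{\min}(\Sigma_T)>0,
\]
where $\lambda_{\min}$ denotes the smallest eigenvalue.

\head{Proposition 3} Under A.1--A.4, (N) and (D),
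\[
Z_T:=I_T^{-1/2}\,J\,W_T\,(\hat\theta_T-\theta^*)\xrightarrow{\ d\ }N(0,Id).
\]

\head{Proof} By A.4 and the mean value inequality,
$\sup_{\mathcal B}|\nabla\ell_t|$ is integrable. Hence
$Eg_t=\nabla L_\infty(\theta^*)=0$. The vector
\[
G_T=\sum_ta_tg_t=\frac{W_T}{\sqrt{W_T^{(2)}}}\nabla L_T(\theta^*)
\]
is thus centred, and its variance $\Sigma_T$ is bounded by \eqref{var}. With
probability tending to one, $\hat\theta_T$ is interior to $\mathcal B$, and then
\[
0=\nabla L_T(\hat\theta_T)=\nabla L_T(\theta^*)-\hat J_T(\hat\theta_T-\theta^*),
\qquad
\hat J_T=-\int_0^1\nabla^2L_T\big(\theta^*+v(\hat\theta_T-\theta^*)\big)\,dv .
\]
Apply Proposition 1 to the entries of $\nabla^2\ell_t$ on $\mathcal B$. Together
with Corollary 1 and the continuity of $E\nabla^2\ell_t(\theta)$, this gives
$\hat J_T\to J$ in probability. Therefore $J\hat J_T^{-1}\to Id$ in probability,
and
\begin{equation}\label{lin}
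\frac{W_T}{\sqrt{W_T^{(2)}}}\,J(\hat\theta_T-\theta^*)=G_T+o_P(1).
\end{equation}
Of the conditions (C), (N) and (D), only (C) has been used so far.

Every subsequence has a further one along which $\Sigma_T$ has a limit $\Sigma$.
Along it, Proposition 2 with $\xi_t=u'g_t$ gives
$Ee^{iu'G_T}\to e^{-u'\Sigma u/2}$ for each $u\in\R^K$. By L\'evy's continuity
theorem, $G_T\to N(0,\Sigma)$ in law. By (D), $\Sigma$ is nonsingular, so
$Z_T=\Sigma_T^{-1/2}[G_T+o_P(1)]\to N(0,Id)$. This limit does not depend on the
subsequence. \QED

In a regular model with a constant parameter, the score is a martingale
difference with variance $J$. Then $\Sigma_T=J$ and (D) is automatic, which
yields:

\head{Corollary 2} Under A.1--A.4 and (N), if the $g_t$ are uncorrelated with
variance $J$,
\[
\frac{W_T}{\sqrt{W_T^{(2)}}}\,J^{1/2}(\hat\theta_T-\theta^*)
\xrightarrow{\ d\ }N(0,Id).
\]

\head{Remark 1} Condition (D) serves only to invert $\Sigma_T$. Without it, the
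left side of \eqref{lin} still tends to $N(0,\Sigma)$ whenever
$\Sigma_T\to\Sigma$. For nonincreasing weights and $n\ge0$, we have
$\sum_ta_ta_{t+n}\ge\sum_{t\le T-n}a_t^2\ge1-n\varepsilon_T^2$. Under (N),
\eqref{cs} and dominated convergence then give
$\Sigma_T\to\sum_{n\in\mathbb Z}I(n)$. In that case (D) just says that the
long-run variance of the score is nonsingular.

\head{Remark 2} Propositions 1--3 require no monotonicity, smoothness or
boundedness of the weights. Their proofs are unchanged if the weights depend on
$T$.

\subsection{Between Local and Global Weights}

For a fixed bounded sequence of weights, Proposition 3 treats the case
$\sum w(h)^2=\infty$. The two other cases follow from the same steps. The second
is Proposition 2 of GJ.

\head{Proposition 4}
i) Assume A.1--A.4, $\sum w(h)=\infty$ and $\sum w(h)^2<\infty$. Then
\[
W_TJ(\hat\theta_T-\theta^*)\xrightarrow{\ d\ }\sum_{h\ge0}w(h)\,g_{-h}.
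\]
ii) Assume A.1, A.3 and $\sum w(h)<\infty$, and suppose that
$\sum_{h\ge0}w(h)\ell_{T-h}$ has almost surely a unique maximizer
$\theta_T^\circ$. Then $(\theta_T^\circ,y_T,\theta_T)$ is strictly stationary and
$\hat\theta_T-\theta_T^\circ\to0$ in probability.

\head{Proof} i) By \eqref{lin}, the left side equals
$\sum_{h<T}w(h)g_{T-h}+o_P(1)$. This sum has the law of $\sum_{h<T}w(h)g_{-h}$,
which converges in $L^2$ by \eqref{var}.

ii) The variable $\sum_hw(h)\sup_\Theta|\ell_{-h}|$ has finite mean, so
$\sum_hw(h)\ell_{-h}$ converges uniformly, almost surely. Let $d_T$ be the
largest distance from $\theta_0^\circ$ to a maximizer of
$\sum_{h<T}w(h)\ell_{-h}$. The argument of Corollary 1, applied path by path,
gives $d_T\to0$ almost surely. By A.1, $|\hat\theta_T-\theta_T^\circ|$ is bounded
by a variable with the law of $d_T$. Finally, $\theta_T^\circ$ is a measurable
function of $(y_T,y_{T-1},\ldots)$ that does not change with $T$, which gives the
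stationarity. \QED

\section{Two Illustrations}

\subsection{A Weight That Is Not Negligible}

We use the Gaussian model of GJ, Example 5. Let $y_t=\theta_t+u_t$, where the
$u_t$ are i.i.d.\ $N(0,1)$ and the $\theta_t$ are i.i.d.\ uniform on $\{-1,1\}$,
independent of $(u_t)$. Take $\Theta=[-1,1]$. Then $\theta^*=0$, $J=1$, $g_t=y_t$
and $\Sigma_T=2$, and A.1--A.4 and (D) hold.

\head{Proposition 5} In this model, for any weights that satisfy (C), $Z_T$ tends
in law to $N(0,1)$ if and only if (N) holds.

\head{Proof} Sufficiency is Proposition 3. By \eqref{lin},
$\sqrt2\,Z_T=G_T+o_P(1)$, and
\[
Ee^{ivG_T}=e^{-v^2/2}\prod_t\cos(va_t).
\]
If (N) fails, $\varepsilon_T\to\varepsilon>0$ along a subsequence. At
$v=\pi/(2\varepsilon)$, the product tends to zero along that subsequence.
Normality would require $Ee^{ivG_T}\to e^{-v^2}>0$. \QED

In particular, with the hyperbolic weights of GJ and $1/2<c\le1$, the estimator
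is consistent but their Proposition 3 fails. The correct limit is given by
Proposition 4 i).

\subsection{A Degenerate Variance}

It is not enough that each $I_T$ be invertible. Consider the model in which $y_t$
equals $1$, $-1$ or $0$ with probabilities $\theta^{(1)}$, $\theta^{(2)}$ and
$1-\theta^{(1)}-\theta^{(2)}$. Let the $z_t$ be i.i.d.\ uniform on $\{0,1\}$, and
let
\[
\theta_t=\big(z_t(1-z_{t-1}),\ z_{t-1}(1-z_t)\big)',
\qquad\text{so that}\qquad y_t=z_t-z_{t-1}.
\]
Take $w\equiv1$ and maximize over $\Theta=[1/8,3/8]^2$. Then A.1--A.4 and (N)
hold, with
\[
\theta^*=(1/4,1/4)',\qquad
J=\begin{pmatrix}6&2\\2&6\end{pmatrix},\qquad
g_t=J(\theta_t-\theta^*).
\]
The matrix $I_T$ is invertible, because $\sum_{t=1}^T\theta_t$ takes each of the
values $(0,0)'$, $(1,0)'$ and $(0,1)'$ with positive probability.

With probability tending to one, $\hat\theta_T=T^{-1}\sum_{t=1}^T\theta_t$. The
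two coordinates of this average coincide when $z_T=z_0$. Hence there are
nonrandom unit vectors $v_T$ with $P(v_T'Z_T=0)\to1/2$. If $Z_T$ tended to
$N(0,Id)$, then $v_T'Z_T$ would tend to $N(0,1)$ along any subsequence on which
$v_T$ converges, a contradiction.

\section{Concluding Remarks}

The limit theory of the TLML estimator needs the mixing assumption only through
a bound on the covariance of two variables. Applied to the summands, this bound
gives consistency. Applied to the increments of two exponentials, it reduces
normality to the expansion at zero of one fixed characteristic function.

For bounded weights, consistency is governed by $\sum w(h)$ and normality by
$\sum w(h)^2$. When only the first series diverges, the most recent scores remain
visible in the limit, and Gaussian confidence intervals are not justified in
general.

\bigskip
\begin{center}
\textbf{Appendix 1}\\[4pt]
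\textbf{Mixing Coefficients}
\end{center}

Consider the $\sigma$-fields generated by $(y_j,\,j\le0)$ and $(y_j,\,j\ge n)$.
Let $\rho(n)$ be their maximal correlation, and let $\alpha(n)$ be the supremum
of $|P(A\cap A')-P(A)P(A')|$ over $A$ in the first and $A'$ in the second. These
coefficients are no larger than those of the joint process $(y_t,\theta_t)$. For
real $U$ and $V$, measurable with respect to the first and the second
$\sigma$-field,
\[
|\Cov(U,V)|\le\rho(n)\|U\|_2\|V\|_2,\qquad
|\Cov(U,V)|\le12\,\alpha(n)^{1-2/p}\|U\|_p\|V\|_p\quad(p>2).
\]
The first bound follows from the definition, and the second is the inequality of
Davydov (1968). For complex variables, multiply the right sides by four.

If $\rho(n)$ or $\alpha(n)$ decays geometrically, these bounds with $n=t-s-1$
give \eqref{mix} for $t-s\ge2$. The Cauchy--Schwarz inequality covers $t-s\le1$,
after enlarging $C$. Finally, $\alpha(n)\le\beta(n)$ and
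$\rho(n)\le2\phi(n)^{1/2}$ [see Bradley (2005)].

\bigskip
\begin{center}
\textbf{Appendix 2}\\[4pt]
\textbf{Slower Mixing Rates}
\end{center}

This appendix is not needed for the results above. Let $\psi(n)$ be the supremum
of $|\Cov(U,V)|$ over the variables that are measurable as in A.2, with $t-s=n$,
$|U|\le|\xi_s|$ and $|V|\le|\xi_t|$. Suppose only that $\xi_t\in L^2$ and
$\sum_n\psi(n)<\infty$. Then the proofs of \eqref{var} and Lemma 1 hold with
$\psi(n)$ in place of $C\|\xi_0\|_p^2r^n$. In Proposition 2, $\kappa/m$ becomes
\[
\sum_{n\ge1}\min(1,n/m)\,\psi(n),
\]
which still tends to zero as $m\to\infty$.

Let $Q_X(u)=\inf\{x\ge0:P(|X|>x)\le u\}$. For real $U,V$ as in Appendix 1, the
inequality of Rio (1993) states that
$|\Cov(U,V)|\le2\int_0^{2\alpha(n)}Q_U(u)Q_V(u)\,du$. Since $Q_{\xi_0}$ is
nonincreasing, it gives $\psi(n+1)\le16\int_0^{\alpha(n)}Q_{\xi_0}(u)^2\,du$. Thus
Proposition 2 holds, without A.2, as soon as $\xi_0\in L^2$ and
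\[
\sum_{n\ge1}\int_0^{\alpha(n)}Q_{\xi_0}(u)^2\,du<\infty .
\tag{a.1}
\]
For equal weights, this is the central limit theorem of Doukhan, Massart, Rio
(1994), without its functional form.

Proposition 1 needs only $\alpha(n)\to0$. Indeed, the weighted average of an
indicator has variance at most $(2m+1)W_T^{(2)}/W_T^2+\alpha(m)$ for every $m$.
Proposition 3 therefore remains true if A.2 and $g_t\in L^p$ are replaced by
$\alpha(n)\to0$, $g_t\in L^2$ and (a.1) for $|g_0|$.

\bigskip
\begin{center}\textbf{References}\end{center}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Arab, I., and P.E. Oliveira (2017): ``Asymptotic Results for Certain Weak
Dependent Random Variables'', arXiv:1702.01092.

Bolthausen, E. (1982): ``On the Central Limit Theorem for Stationary Mixing
Random Fields'', \emph{Annals of Probability}, 10, 1047--1050.

Bradley, R. (2005): ``Basic Properties of Strong Mixing Conditions. A Survey and
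Some Open Questions'', \emph{Probability Surveys}, 2, 107--144.

Davydov, Y. (1968): ``Convergence of Distributions Generated by Stationary
Stochastic Processes'', \emph{Theory of Probability and Its Applications}, 13,
691--696.

Doukhan, P., Massart, P., and E. Rio (1994): ``The Functional Central Limit
Theorem for Strongly Mixing Processes'', \emph{Annales de l'IHP, Probabilit\'es
et Statistiques}, 30, 63--82.

Eicker, F. (1963): ``Asymptotic Normality and Consistency of the Least Squares
Estimators for Families of Linear Regressions'', \emph{Annals of Mathematical
Statistics}, 34, 447--456.

Fleermann, M., and W. Kirsch (2022): ``The Central Limit Theorem for Weakly
Dependent Random Variables by the Moment Method'', arXiv:2202.04717.

Gordin, M. (1969): ``The Central Limit Theorem for Stationary Processes'',
\emph{Soviet Mathematics Doklady}, 10, 1174--1176.

Gourieroux, C., and J. Jasiak (2021): ``Temporally Local Maximum Likelihood with
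Application to SIS Model'', arXiv:2107.06971. Journal version: \emph{Journal of
Time Series Econometrics}, 15 (2023), 151--198.

Hannan, E. (1979): ``The Central Limit Theorem for Time Series Regression'',
\emph{Stochastic Processes and Their Applications}, 9, 281--289.

Ibragimov, I. (1962): ``Some Limit Theorems for Stationary Processes'',
\emph{Theory of Probability and Its Applications}, 7, 349--382.

Jennrich, R. (1969): ``Asymptotic Properties of Non-Linear Least Squares
Estimators'', \emph{Annals of Mathematical Statistics}, 40, 633--643.

Mourier, E. (1953): ``\'El\'ements al\'eatoires dans un espace de Banach'',
\emph{Annales de l'Institut Henri Poincar\'e}, 13, 161--244.

Neumann, M. (2013): ``A Central Limit Theorem for Triangular Arrays of Weakly
Dependent Random Variables, with Applications in Statistics'', \emph{ESAIM:
Probability and Statistics}, 17, 120--134.

Newman, C. (1980): ``Normal Fluctuations and the FKG Inequalities'',
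\emph{Communications in Mathematical Physics}, 74, 119--128.

Peligrad, M., and S. Utev (1997): ``Central Limit Theorem for Linear
Processes'', \emph{Annals of Probability}, 25, 443--456.

Peligrad, M., and S. Utev (2006): ``Central Limit Theorem for Stationary Linear
Processes'', \emph{Annals of Probability}, 34, 1608--1622.

Rio, E. (1993): ``Covariance Inequalities for Strongly Mixing Processes'',
\emph{Annales de l'IHP, Probabilit\'es et Statistiques}, 29, 587--597.

Rio, E. (1997): ``About the Lindeberg Method for Strongly Mixing Sequences'',
\emph{ESAIM: Probability and Statistics}, 1, 35--61.

White, H. (1982): ``Maximum Likelihood Estimation of Misspecified Models'',
\emph{Econometrica}, 50, 1--25.

\endgroup
\end{document}
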